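# Correlation Clustering under Arbitrary Local Constraints: A Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlation Clustering asks for a partition of a complete signed graph that disagrees with as few signs as possible. When some pairs are required to be together (must-links) or apart (cannot-links), the optimal approximation factor is now known to be $2$ under the Unique Games Conjecture (UGC). We ask what the optimal factor is for other hard constraints, such as "one of these two pairs is separated" or "if $u$ is with $w$, then so is $v$".

We classify all finite families of constraint types that restrict how a bounded number of nodes may be partitioned. Unless P = NP, a constant factor is possible exactly when, must-links aside, splitting a cluster never violates a constraint. If such a family expresses more than must-links, its optimal factor under the UGC is an integer $r\ge2$ that can be read off its types. For $r\ge 3$, a deterministic pivoting algorithm attains exactly $r$.

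Every other family falls into one of four classes. It is equivalent to Min Horn Deletion, or its optimal factor is essentially $n$, or its optimal factor is essentially $n^2$, or even feasibility is NP-hard.

Finally, for constraints that couple two clusters, we show that the tight lower bound holds already when the plus edges form disjoint cliques of constant size.

## 1 Introduction

In Correlation Clustering [BBC04], every pair of nodes is labeled plus (similar) or minus (dissimilar). A clustering pays one unit for each plus pair it separates and for each minus pair it keeps together. Constrained Correlation Clustering [vZW09] adds prior knowledge in the form of must-link and cannot-link pairs, which every solution has to respect.

Prior knowledge need not concern a single pair. We may know that three records are not all duplicates, or that two proposed matches exclude each other. We may know that a node belongs with one of two candidates, or that $v$ is closer to $u$ than $w$ is. Disjunctive and relative constraints of this kind have been studied for other clustering objectives [DR07, LZW11].

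This paper asks how the approximability of Correlation Clustering depends on the types of hard constraints allowed. A *type* of arity $k$ lists the permitted ways to partition $k$ nodes, and a *language* $\Gamma$ is a finite set of types. We write $\mathrm{CC}(\Gamma)$ for Correlation Clustering with any number of hard constraints whose types lie in $\Gamma$.

### 1.1 Previous Results

Without constraints, a factor slightly below $4/3$ was recently announced by Azizeddin and Kipouridis [AK26].

For must-links and cannot-links, van Zuylen and Williamson [vZW09] gave a $3$-approximation. Azizeddin, Kipouridis and Varma [AKV26] improved this to just below $16/7$. They used *strict pivoting*, in which every node of a cluster has LP distance less than $1/2$ from the pivot. They showed that a triangle-by-triangle analysis of such algorithms cannot beat $16/7$. They also proved a lower bound of $2-\varepsilon$ under the UGC [Kho02], found independently in [CX26a, Adr26].

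Cao and Xu [CX26b] then gave a randomized $(2+\varepsilon)$-approximation. They also showed that with must-links alone, any guarantee for the unconstrained problem carries over with arbitrarily small loss.

For general languages, Bodirsky and Kára [BoK08] determined when feasibility can be decided in polynomial time. We are not aware of earlier work on the approximability of $\mathrm{CC}(\Gamma)$ for general $\Gamma$.

### 1.2 Our Contribution and Techniques

The answer depends on four standard closure properties, defined formally in Section 2. A type is:

- *Horn* if it is closed under common refinement;
- *negative* if, after some must-links are imposed, it is closed under splitting;
- *positive* if it is closed under merging;
- *constant* if it permits putting all its nodes together.

The *width* of a negative language is the largest number of non-singleton positions in a minimal forbidden partition.

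**Theorem 1.1.** *Let $\Gamma$ be a language, let $\varepsilon>0$ be a constant, and let $n$ be the number of nodes. Exactly one of the following cases applies.*

1. *$\Gamma$ is negative of width $0$. Then, for randomized algorithms, $\mathrm{CC}(\Gamma)$ has the same approximation threshold as Correlation Clustering.*
2. *$\Gamma$ is negative of width $r\ge2$. Then a factor $r-\varepsilon$ is NP-hard under the UGC. There is a deterministic $r$-approximation if $r\ge3$, and a randomized $(2+\varepsilon)$-approximation if $r=2$.*
3. *$\Gamma$ is Horn but not negative. Then $\mathrm{CC}(\Gamma)$ and Min Horn Deletion reduce to each other, losing at most a factor $1+\varepsilon$. A factor $2^{\log^{1-\varepsilon}n}$ is NP-hard, and there is an $O(n)$-approximation.*
4. *$\Gamma$ is positive but not Horn. Then there is an $O(n)$-approximation, and a factor $n^{1-\varepsilon}$ is NP-hard.*
5. *$\Gamma$ is constant but neither Horn nor positive. Then there is an $O(n^2)$-approximation, and a factor $n^{2-\varepsilon}$ is NP-hard.*
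6. *$\Gamma$ is neither Horn nor constant. Then deciding feasibility is NP-complete.*

Case 1 and the algorithm for $r=2$ are from [CX26b], and Case 6 is from [BoK08]. We prove the rest. In Case 3 we do not determine the exact factor, but identify the problem with the complete problem of one of the classes of [KSTW01].

The table gives examples, where $u\sim v$ means that $u$ and $v$ share a cluster.

| Allowed constraints | Optimal factor |
|---|---|
| $u\not\sim v$ | $2$ |
| $u,v,w$ are not all together | $3$ |
| at least one of $t$ given pairs is separated | $2t$ |
| $k$ given nodes meet at least $d$ clusters, $2\le d\le k$ | $\min\{k,\,2(k-d+1)\}$ |
| $u\sim w$ implies $u\sim v$ | that of Min Horn Deletion, up to polynomial changes in size |
| $u\sim v$ or $u\sim w$ | between $n^{1-\varepsilon}$ and $O(n)$ |
| the previous two types together | between $n^{2-\varepsilon}$ and $O(n^2)$ |

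**Lower bound.** The reduction of [AKV26] attaches a Vertex Cover instance to one huge clique. This does not work for general types, since a constraint may require some of its nodes to lie in different clusters. We attach copies of a hypergraph to many cliques and spread each hyperedge over several copies. A convexity argument shows that the full gap $r$ survives.

**Strict pivoting is optimal from width three.** We add inequalities to the standard LP that make balls of radius $1/r$ safe, and analyze pivoting as in [ACN08, vZW09]. The ratio is $\max\{r,3\}$. Hence the barrier that [AKV26] found for triangle-based analysis is special to width $2$. For every larger width, this analysis gives the optimal factor.

**Small cliques.** Suppose that the plus edges form disjoint cliques of constant size. With cannot-links only, the problem is trivial, because each clique can be solved separately. This changes once a forbidden partition has two non-singleton blocks, as for "$u\not\sim v$ or $w\not\sim z$".

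**Theorem 1.2.** *Let $\Gamma$ be negative, with a minimal forbidden partition of width $r$ that has at least two non-singleton blocks. Under the UGC, for every $\varepsilon>0$ there is a constant $s$ such that approximating $\mathrm{CC}(\Gamma)$ within $r-\varepsilon$ is NP-hard even if the plus edges form disjoint cliques of size at most $s$.*

**Summing up.** The factor $2$ for cannot-links is the first of an infinite sequence of integer thresholds. No language lies between these and Min Horn Deletion. In all the instances we construct, the plus edges form disjoint cliques. The lower bounds therefore hold already for repairing a given clustering so that it satisfies the constraints.

### 1.3 Related Work

Our languages are the *equality constraint languages* of [BoK08]. Bodirsky, Chen and Pinsker [BCP10] described their expressive power, including the boundary between negative and other Horn languages. The gadgets of Section 5 are in that spirit.

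The closest classification is by Osipov and Wahlström [OW23], who minimize the number of violated constraints in an arbitrary instance. There, every nontrivial language is hard to approximate within any constant under the UGC, while negative languages admit constant-factor approximations in fixed-parameter time. In our setting the soft constraints form a complete graph, which is what makes polynomial-time constant factors possible.

Min Horn Deletion was linked to other edge modification problems in [BCKP16]. A proof of the UGC has been announced [OAI26], but we keep it as an explicit assumption.

### 1.4 Organization

Section 2 contains definitions. Sections 3 and 4 prove the lower and upper bounds of Case 2. Section 5 proves Case 3, and Section 6 proves Cases 4 and 5. Section 7 proves Theorem 1.2.

## 2 Preliminaries

A *pattern* is a partition of the set of positions $[k]$. We write $\sigma\le\pi$ if $\sigma$ refines $\pi$, and $\sigma\wedge\pi$ for the coarsest common refinement. The pattern with only singletons is $\hat0$, and the pattern with one block is $\hat1$.

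A *type* $R$ of arity $k$ is a nonempty set of patterns. A clustering satisfies the constraint $R(v_1,\dots,v_k)$ if the pattern that joins $i$ and $j$ exactly when $v_i\sim v_j$ belongs to $R$. Nodes may repeat within a constraint.

**Definition 2.1.** An instance of $\mathrm{CC}(\Gamma)$ is a complete labeled graph $(V,E^+\uplus E^-)$ with a list of constraints whose types lie in $\Gamma$. A clustering is *valid* if it satisfies them all. A pair is *violated* if it is plus and separated, or minus and together. The goal is a valid clustering that minimizes the number of violated pairs.

The language is fixed, and $\mathrm{OPT}$ denotes the optimal cost. Approximation guarantees refer to instances that have a valid clustering. If $\mathrm{OPT}=0$, the connected components of $E^+$ form the optimal clustering, so this case is easy to recognize.

**Contraction.** For a pattern $\tau$, let $R/\tau$ consist of the members of $R$ above $\tau$, viewed as patterns on the blocks of $\tau$. A constraint of type $R/\tau$ is a constraint of type $R$ with repeated nodes, so we may use it freely.

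**Classes of types.** A type $R$ is:

- *Horn* if $\sigma,\pi\in R$ implies $\sigma\wedge\pi\in R$, in which case $R$ has a least member $\mu$;
- *negative* if it is Horn and $\mu\le\sigma\le\pi\in R$ implies $\sigma\in R$;
- *positive* if $\sigma\in R$ and $\sigma\le\pi$ imply $\pi\in R$;
- *constant* if $\hat1\in R$.

A language has one of these properties if all its types do. Positive types are constant, so the cases of Theorem 1.1 are exhaustive and disjoint.

An *obstruction* of a negative type $R$ is a minimal pattern outside $R/\mu$. Its non-singleton blocks are its *groups*, and their total size is its *width*. A pattern lies in $R$ exactly when it is above $\mu$ and above no obstruction. The width of a negative language is the largest width of an obstruction. It is $0$ if there is none, in which case all constraints are sets of must-links. At width $2$, all constraints are sets of must-links and cannot-links.

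**Theorem 2.2 ([BoK08]).** *Deciding whether a valid clustering exists is in P if $\Gamma$ is Horn or constant, and is NP-complete otherwise.*

**Node weights.** Our reductions give each node $v$ a polynomially bounded positive integer weight $w(v)$, and charge $w(u)w(v)$ for a violated pair $uv$. Such weights can be removed with the random representatives of [CMSY15].

**Lemma 2.3.** *From a weighted instance of $\mathrm{CC}(\Gamma)$ one can construct an unweighted one on $\sum_v w(v)$ nodes, such that valid clusterings can be converted in both directions without increasing the cost. All steps take polynomial time.*

*Proof.* Replace $v$ by a plus clique of $w(v)$ copies, and give all pairs between copies of $u$ and $v$ the label of $uv$. Impose each constraint for every way of choosing one copy of each of its nodes. A valid weighted clustering lifts at the same cost.

Conversely, take a valid clustering of the copies and keep one uniformly random copy of each node, independently. The result is always valid. The expected charge for $uv$ equals the number of violated pairs between their copies. The method of conditional expectations makes the choice deterministic. ∎

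## 3 Hardness of Approximation

We start from the following result.

**Theorem 3.1 ([KR08]; see also [BaK10]).** *Assume the UGC, and let $r\ge2$ and $\delta>0$. It is NP-hard to distinguish $r$-uniform hypergraphs on $N$ vertices that have an independent set of size at least $(1-1/r-\delta)N$ from those whose independent sets all have size at most $\delta N$.*

**Theorem 3.2.** *If a negative type of $\Gamma$ has an obstruction of width $r$, then under the UGC it is NP-hard to approximate $\mathrm{CC}(\Gamma)$ within $r-\varepsilon$.*

*Proof.* Let $R$ be the type and let $Q=R/\mu$. Let $\pi$ be the obstruction, with groups $B_1,\dots,B_m$ whose union $B$ has size $r$. We use only the following fact:

$$\text{every pattern strictly below }\pi\text{ is in }Q,\text{ and no pattern }\ge\pi\text{ is in }Q.\tag{1}$$

**Reduction.** Take a hypergraph on a set $X$ of $N$ vertices. Let $K=\lceil m^2/\delta\rceil$ and $M=\lceil N/\delta\rceil$. For each $i\in[K]$, create a plus clique consisting of an *anchor* $a_i$ of weight $M$ and nodes $(v,i)$, $v\in X$, of weight $1$. Create one dummy node of weight $1$ for each position outside $B$. All other pairs are minus.

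Index the vertices of each hyperedge as $(v_p)_{p\in B}$. For each hyperedge and all distinct $i_1,\dots,i_m\in[K]$, add a $Q$-constraint. It has $(v_p,i_j)$ in each position $p\in B_j$, and the dummy nodes elsewhere.

**Completeness.** Let $I$ be an independent set of size at least $(1-1/r-\delta)N$. Form the clusters $\{a_i\}\cup(I\times\{i\})$, and make all other nodes singletons.

The pattern of every constraint refines $\pi$. The refinement is strict, since some $v_p$ lies outside $I$. By (1), the clustering is valid. Its cost is at most

$$K\big(M(1/r+\delta)N+N^2\big)\le (1/r+2\delta)\,KMN .$$

**Soundness.** Suppose that all independent sets have size at most $\delta N$. Given a valid clustering, let $I_i=\{v:(v,i)\sim a_i\}$. For distinct $i_1,\dots,i_m$, the set $I_{i_1}\cap\dots\cap I_{i_m}$ is independent. Otherwise some constraint would have a pattern $\ge\pi$.

Let $q_v$ be the fraction of indices $i$ with $v\in I_i$. Choosing $i_1,\dots,i_m$ independently and uniformly gives

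$$\frac1N\sum_v q_v^m=\frac1N\,\mathbb E\,|I_{i_1}\cap\dots\cap I_{i_m}|\le\delta+\frac{m^2}{K}\le2\delta .$$

By convexity, the average of the $q_v$ is at most $(2\delta)^{1/m}$. Each node $(v,i)$ separated from $a_i$ costs $M$, so the total cost is at least $(1-(2\delta)^{1/m})KMN$.

The ratio of the two bounds tends to $r$ as $\delta\to0$. Lemma 2.3 removes the weights. ∎

For $r\ge3$, Theorem 3.1 holds without the UGC if $1/r$ is replaced by $1/(r-1)$ [DGKR05]. Hence a factor $r-1-\varepsilon$ is NP-hard unconditionally.

## 4 An $r$-Approximation for Width $r\ge3$

Let $\Gamma$ be negative of width at most $r$, where $r\ge2$, and let $\alpha=\max\{r,3\}$.

Each constraint is equivalent to some must-links together with one *clause* per obstruction. A clause is a list $(S_1,\dots,S_m)$ of nonempty node sets with $\sum_j|S_j|\le r$. It requires that at least one $S_j$ is not contained in a single cluster.

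**The LP.** We use symmetric distances $x_{uv}\in[0,1]$ with $x_{vv}=0$:

$$
\begin{aligned}
\min\quad&\sum_{uv\in E^+}x_{uv}+\sum_{uv\in E^-}(1-x_{uv})\\
\text{s.t.}\quad&x_{uv}\le x_{uw}+x_{wv}&&\text{for all }u,v,w,\\
&x_{uv}=0&&\text{for all must-links }uv,\\
&\sum_{j=1}^m\sum_{v\in S_j}x_{c_jv}\ge1&&\text{for all clauses and all }c_1,\dots,c_m\in V.
\end{aligned}
$$

The LP has polynomial size. It is a relaxation: a valid clustering splits some $S_j$, and so separates some node of $S_j$ from $c_j$.

Call a pair *short* if $x_{uv}<1/r$, and *long* otherwise. Let $U$ be the set of unclustered nodes, and for $u\in U$ let $C_u=\{v\in U:x_{uv}<1/r\}$. The pivot $u$ *decides* the pairs in $U$ that meet $C_u$. Let $\mathsf{cost}(u)$ count the decided pairs that are violated if $C_u$ becomes a cluster. Let $\mathsf{lp}(u)$ be the total LP contribution of the decided pairs.

> **Algorithm 1.** Solve the LP and set $U=V$. While $U\neq\emptyset$, choose $u\in U$ minimizing $\mathsf{cost}(u)-\alpha\,\mathsf{lp}(u)$, output $C_u$ as a cluster, and remove it from $U$.

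**Lemma 4.1.** *The output is valid.*

*Proof.* Must-linked nodes are equidistant from every pivot, so they stay together. Suppose that each set $S_j$ of a clause lies in a cluster, and let $c_j$ be that cluster's pivot. The corresponding LP sum has at most $r$ terms, each less than $1/r$. This contradicts the feasibility of $x$. ∎

**Lemma 4.2.** *In every iteration, $\sum_{u\in U}\mathsf{cost}(u)\le\alpha\sum_{u\in U}\mathsf{lp}(u)$.*

*Proof.* Each term on either side involves a pivot and a pair. Group the terms by the set $T$ of nodes involved. This is a triangle, or a pair (a degenerate triangle) if the pivot is an endpoint. We prove the inequality for each $T$.

*Case 1: $T$ is degenerate, or has $0$, $1$ or $3$ short sides.* A decided pair is then kept together exactly when it is short. A violated pair is therefore either plus and long, or minus and short. Its LP contribution is at least $1/r$ in the first case and more than $1/2$ in the second.

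*Case 2: $T=uvw$, where $uv$ and $uw$ are short and $vw$ is long.* Each pivot decides the opposite side. Pivot $u$ keeps $vw$ together, while pivots $v$ and $w$ separate $uw$ and $uv$.

A short pair contributes at least its length to the LP, whatever its label. So $uv$ and $uw$ contribute at least $x_{uv}+x_{uw}\ge x_{vw}$.

- If $vw$ is plus, the cost is at most $2$ and the LP contribution is at least $2x_{vw}\ge2/r$.
- If $vw$ is minus, the cost is at most $3$ and the LP contribution is at least $x_{vw}+(1-x_{vw})=1$. ∎

The chosen pivot thus satisfies $\mathsf{cost}(u)\le\alpha\,\mathsf{lp}(u)$. Every pair is decided in exactly one iteration, so summing over the iterations gives the following.

**Theorem 4.3.** *Algorithm 1 is a deterministic $\max\{r,3\}$-approximation.*

Together with Theorem 3.2, and with [CX26b] for $r=2$, this proves Case 2.

## 5 Horn Languages

A Horn clause has the form $p_1\wedge\dots\wedge p_t\to s$, where $t\ge0$ and $s$ is a variable or "false". In *Min Horn Deletion* we are given a multiset of Horn clauses, and seek an assignment that falsifies as few as possible. One can test in polynomial time whether the optimum is $0$. Approximating the optimum within $2^{\log^{1-\varepsilon}N}$ on instances of size $N$ is NP-hard for every $\varepsilon>0$ [KSTW01, DS04].

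### 5.1 Upper Bounds

**Lemma 5.1.** *If $\Gamma$ is Horn, then $\mathrm{CC}(\Gamma)$ reduces to Min Horn Deletion with no loss in the ratio. It also has an $O(n)$-approximation.*

*Proof.* Use variables $y_{uv}=y_{vu}$ meaning $u\sim v$, with hard clauses for reflexivity and transitivity. For each constraint $R(v_1,\dots,v_k)$ and each pattern $\sigma\notin R$, add a hard clause as follows.

- Its body consists of the $y_{v_iv_j}$ with $i,j$ joined in $\sigma$.
- If no member of $R$ is above $\sigma$, its head is "false".
- Otherwise, the least such member joins two positions $i,j$ that $\sigma$ separates, and the head is $y_{v_iv_j}$.

All members of $R$ satisfy this clause, and $\sigma$ does not. So the hard clauses describe exactly the valid clusterings.

Repeat each hard clause $n^2$ times. Add the clause $y_{uv}$ for each plus pair and $\neg y_{uv}$ for each minus pair. An assignment that falsifies a hard clause costs more than any valid clustering, and can be replaced by one. This is the reduction.

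For the algorithm, try all values of $t=\mathrm{OPT}\ge1$, and let $\mathcal C^*$ be optimal. Call $uv$ *forced* if $u$ and $v$ have more than $t$ common plus neighbors. Separating such a pair costs more than $t$, so $\mathcal C^*$ keeps it together. Unit propagation on the hard clauses finds the finest valid clustering $\mathcal C$ that keeps all forced pairs together. This clustering refines $\mathcal C^*$.

A pair violated by $\mathcal C$ but not by $\mathcal C^*$ is an unforced pair inside a cluster of $\mathcal C^*$. In a cluster of size $s$, any two nodes have at least $s-2-t$ common plus neighbors. So that cluster has size at most $2t+2$, and $\mathcal C$ costs at most $t+n(2t+1)/2=O(nt)$. ∎

### 5.2 Reduction from Min Horn Deletion

We first show that every Horn type that is not negative can pass information from one pair to another.

**Lemma 5.2.** *Let $R$ be Horn but not negative. There is a gadget of $R$-constraints on four nodes $a,b,c,d$ and some private nodes, called an arrow from $ab$ to $cd$, in which $a\sim b$ forces $c\sim d$. The private nodes can be placed validly whenever $a,b,c,d$ lie in four different clusters. Moreover, depending only on $R$, one of the following holds:*

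- *(A) they can also be placed validly whenever $a,b,c,d$ lie in one cluster;*
- *(B) they can also be placed validly whenever $a\sim b$, $c\sim d$ and $a\not\sim c$.*

*Proof.* There are patterns $\mu\le\sigma_0\le\pi_0$ with $\sigma_0\notin R$ and $\pi_0\in R$. Walk from $\mu$ to $\sigma_0$ by merging two blocks at a time. Let $\sigma$ be the first pattern outside $R$, and let $\tau$ be its predecessor. Put $Q=R/\tau$, and number its positions so that $\sigma$ joins $1$ and $2$. Then $\hat0\in Q$.

Let $\pi$ be the common refinement of all members of $Q$ that join $1$ and $2$. There is such a member, namely $\pi_0$. As $R$ is Horn, $\pi\in Q$, and hence $\pi$ is strictly above $\sigma$. Any valid clustering that joins positions $1$ and $2$ has a pattern $\ge\pi$.

If the block of $\pi$ containing $1,2$ has another position, say $3$, use $Q(a,b,c,\dots)$ and $Q(a,b,d,\dots)$. This gives (A). Otherwise, a different block contains two positions, say $3,4$. Then use $Q(a,b,c,d,\dots)$, which gives (B). The dots stand for distinct private nodes.

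If $a,b,c,d$ are separated, singleton private nodes give the pattern $\hat0$. In the situations of (A) and (B), we realize $\pi$. Each private node joins the non-private nodes of its block, and blocks with only private nodes become new clusters. ∎

**Theorem 5.3.** *If $\Gamma$ contains a Horn type that is not negative, then Min Horn Deletion reduces to $\mathrm{CC}(\Gamma)$, losing a factor $1+\varepsilon$.*

*Proof.* **Normal form.** We may assume that the input consists of hard *gates* $p\wedge q\to s$ on variables (possibly $p=q$), and soft *units* $p$ or $\neg p$.

To see this, replace "false" by a new variable $\bot$, and add more copies of the unit $\neg\bot$ than there are clauses. Add a new variable $e$ to the body of each clause, make that clause hard, and add the unit $e$. Finally, break long bodies into chains of gates using new variables. Solutions convert in both directions without increasing the cost.

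**Reduction.** We create pairs of nodes, each of which *carries* a variable.

- Each variable $p$ gets a *master pair* of new nodes, which carries $p$.
- Each gate $p\wedge q\to s$ gets a cycle on five new nodes, whose edges carry $p,p,q,q,s$ in this order.
- The $j$-th unit gets a pair $a_jb_j$, which carries its variable. The node $b_j$ is new. In case (B) the node $a_j$ is new as well, while in case (A) all the $a_j$ are one common node.

Connect each cycle edge and each unit pair to the master pair of its variable, by arrows in both directions.

Let $N$ be the number of nodes and let $M=\lceil N^2/\varepsilon\rceil$. Give weight $M^2$ to the $a_j$, weight $M$ to the $b_j$, and weight $1$ to all other nodes. The pair $a_jb_j$ is plus exactly when its unit is unnegated. In case (A), the $b_j$ of unnegated units are also pairwise plus. All other pairs are minus.

**Soundness.** Given a valid clustering, set $p$ to true if its master pair is together. By the arrows, a pair carrying $p$ is together exactly when $p$ is true. Transitivity around the cycles shows that all gates are satisfied. Each falsified unit corresponds to a violated pair of cost $M^3$.

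**Completeness.** Take an assignment that satisfies all gates and falsifies $t$ units. Call a pair true or false according to the variable it carries. Call a node *active* if it lies on a true pair.

Every false pair has an inactive endpoint. Indeed, a false master pair has two, and a false unit pair has $b_j$. On a cycle, if $p$ is false, the node between its two edges is inactive, and likewise for $q$. If $s$ is false, then $p$ or $q$ is false, so the edge of $s$ shares an inactive node with a neighboring edge.

Make all inactive non-private nodes singletons. In case (A), put all active nodes in one cluster. In case (B), let the remaining clusters be the connected components of the graph of true pairs.

An arrow between false pairs involves a master pair, so its four nodes lie in different clusters. An arrow between true pairs is in situation (A) or (B) respectively; in case (B), the master pair is a component by itself. By Lemma 5.2, the clustering extends to a valid one.

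The unit pairs cost $tM^3$. Distinct nodes $a_i,a_j$ occur only in case (B), where they are minus and separated. Every other pair costs at most $M^2$. The total is thus at most $tM^3+N^2M^2\le(t+\varepsilon)M^3$.

We may assume that the optimal $t$ is at least $1$. A $\beta$-approximate clustering then yields an assignment of cost at most $\beta(t+\varepsilon)\le(1+\varepsilon)\beta t$. Lemma 2.3 removes the weights. ∎

The construction has polynomial size, so the hardness of Min Horn Deletion carries over. This completes Case 3.

## 6 Beyond Horn Languages

### 6.1 Positive Languages

**Lemma 6.1.** *If $\Gamma$ is positive with arities at most $k$, then $\mathrm{CC}(\Gamma)$ has a $(4kn+3)$-approximation.*

*Proof.* Ignore the constraints and use Algorithm 1 to find a clustering $\mathcal C$ of cost at most $3\,\mathrm{OPT}$. For $\mathcal S\subseteq\mathcal C$, let $\mathcal C_{\mathcal S}$ be obtained by merging all clusters of $\mathcal S$ into one. The *weight* of $\mathcal S$ is its number of nodes.

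An optimal valid clustering $\mathcal C^*$ differs from $\mathcal C$ on at most $4\,\mathrm{OPT}$ pairs. Every node in a cluster of $\mathcal S^*=\mathcal C\setminus\mathcal C^*$ lies on such a pair. So $\mathcal S^*$ has weight at most $8\,\mathrm{OPT}$. Moreover, $\mathcal C^*$ refines $\mathcal C_{\mathcal S^*}$, which is therefore valid.

Fix a constraint, and let $\mathcal A$ be the set of at most $k$ clusters of $\mathcal C$ that it meets. Whether $\mathcal C_{\mathcal S}$ satisfies it depends only on $\mathcal S\cap\mathcal A$, and does so monotonically. Hence it is satisfied exactly when $\mathcal S$ meets $\mathcal A\setminus\mathcal T$ for every $\mathcal T\subseteq\mathcal A$ such that $\mathcal C_{\mathcal T}$ violates it.

Finding a light $\mathcal S$ with $\mathcal C_{\mathcal S}$ valid is thus weighted Hitting Set with sets of size at most $k$. The standard $k$-approximation returns a family of weight $s\le8k\,\mathrm{OPT}$. As $s\le n$, the resulting cost is at most $3\,\mathrm{OPT}+s^2/2\le(3+4kn)\,\mathrm{OPT}$. ∎

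For the lower bound we use a classical theorem and the indicator construction of [JCG99]. The underlying satisfiability problem, in which some nodes are pinned to distinct clusters, is also treated in [OW23].

**Theorem 6.2 (Słupecki [Słu39]).** *Let $k\ge3$. Consider a set of operations on $[k]$ that contains the projections and all unary operations, and is closed under composition. If it contains a surjective operation that depends on at least two arguments, then it contains all operations.*

**Lemma 6.3.** *If $\Gamma$ is positive but not Horn, then approximating $\mathrm{CC}(\Gamma)$ within $n^{1-\varepsilon}$ is NP-hard.*

*Proof.* Let $R\in\Gamma$ contain $\sigma$ and $\pi$ but not $\sigma\wedge\pi$. Its arity $k$ is at least $3$, since $\sigma$ and $\pi$ are incomparable. Let $\bar R\subseteq[k]^k$ be the set of tuples whose equality pattern lies in $R$. An operation *preserves* $\bar R$ if applying it coordinatewise to tuples of $\bar R$ always gives a tuple of $\bar R$.

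Since $R$ is positive, all unary operations preserve $\bar R$. Some binary operation does not: take tuples $s,t$ with patterns $\sigma,\pi$, and an operation that is injective on the at most $k$ distinct pairs $(s_p,t_p)$. By Theorem 6.2, every preserving operation with $f(i,\dots,i)=i$ for all $i$ is a projection.

**Reduction.** We reduce from $k$-coloring a graph $H$. Let $d=k(k-1)$, and consider the following gadget on the node set $[k]^d$. For all $t^1,\dots,t^d\in\bar R$, it has the constraint $R(z_1,\dots,z_k)$, where $z_p=(t^1_p,\dots,t^d_p)$. Choose nodes $x,y\in[k]^d$ such that $(x_\ell,y_\ell)$ runs through all ordered pairs of distinct colors.

For each edge $uv$ of $H$, take a copy of the gadget and identify $x$ with $u$ and $y$ with $v$. In all copies, identify $(i,\dots,i)$ with a common anchor $a_i$. Let $N$ be the number of non-anchor nodes, and give them weight $1$. Give the anchors weight $M=N^c$, for a large constant $c$. All pairs are minus.

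**Completeness.** Given a proper coloring, put each vertex of color $i$ with $a_i$. In the gadget of $uv$, choose $\ell$ such that $x_\ell,y_\ell$ are the colors of $u,v$, and put each node $z$ with $a_{z_\ell}$. Every constraint then has the pattern of its tuple $t^\ell$, so the clustering is valid. It costs at most $NM+N^2\le2NM$.

**Soundness.** Suppose that a valid clustering separates all anchors. Merge all clusters without an anchor into the cluster of $a_1$, which keeps the clustering valid. Color each node by the index of its anchor.

On each gadget, this coloring is an operation that preserves $\bar R$ and maps $(i,\dots,i)$ to $i$. It is therefore a projection, so $x$ and $y$ get different colors. Hence $H$ is $k$-colorable. Consequently, if $H$ is not $k$-colorable, every valid clustering joins two anchors and costs at least $M^2$.

After Lemma 2.3 we have $n=kM+N$, and the gap is $M/(2N)=\Omega(n^{1-1/c})$. ∎

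### 6.2 The Remaining Constant Languages

**Lemma 6.4.** *If $\Gamma$ is constant but neither Horn nor positive, then $\mathrm{CC}(\Gamma)$ has an $O(n^2)$-approximation, and a factor $n^{2-\varepsilon}$ is NP-hard.*

*Proof.* A single cluster is valid, and it is an $O(n^2)$-approximation whenever $\mathrm{OPT}\ge1$.

For the lower bound, take $R\in\Gamma$ that is not positive. It has a member $\tau$ in which merging some two blocks gives a non-member. Then $Q=R/\tau$ contains $\hat0$, but not the pattern that joins only positions $1$ and $2$ (after renumbering). Its arity $h$ is at least $3$, because $\hat1\in Q$.

Adding cannot-links to $\Gamma$ gives a language that is neither Horn nor constant. By Theorem 2.2, its feasibility problem is NP-hard. Take an instance of this problem on $N$ nodes, and add a set $Z$ of $N^c$ new nodes. Replace each cannot-link $uv$ by the constraints $Q(u,v,z_3,\dots,z_h)$, for all distinct $z_3,\dots,z_h\in Z$. All pairs are minus.

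If the original instance is feasible, add the nodes of $Z$ as singletons. Every new constraint has pattern $\hat0$, and the cost is at most $N^2$.

Otherwise, every valid clustering has $u\sim v$ for some cannot-link $uv$. Then $Z$ meets at most $h-2$ clusters. If it met more, we could pick $z_3,\dots,z_h$ in distinct clusters other than that of $u$, violating a constraint. The cost is therefore at least $|Z|^2/(2h)-|Z|/2$.

The gap is $\Omega(n^{2-2/c})$. ∎

This completes the proof of Theorem 1.1.

## 7 Hardness with Small Cliques

We now prove Theorem 1.2 by making each clique a long code. The framework follows [KR08, BaK10, KMTV11]. The additional difficulty is that all nodes of a group must come from the same long code, which we handle with Theorem 7.2.

A *unique game* is a bipartite multigraph with sides $U$ and $X$, and a permutation $\psi$ of $[L]$ on each edge $ux$. A labeling $\lambda$ satisfies the edge if $\psi(\lambda(x))=\lambda(u)$.

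**Theorem 7.1 ([KR08]).** *Assume the UGC. For every $\zeta>0$ there is $L$ such that the following cases are NP-hard to distinguish, for games in which all vertices of $X$ have the same degree.*

- *Some labeling satisfies all edges incident to a set $X'\subseteq X$ with $|X'|\ge(1-\zeta)|X|$.*
- *No labeling satisfies more than a $\zeta$ fraction of the edges.*

**Theorem 7.2 ([HHM18]).** *Let $\Omega$ be finite, and let $\nu$ be a distribution on $\Omega^b$ with equal marginals and $\nu(\omega,\dots,\omega)>0$ for all $\omega\in\Omega$. For every $\delta>0$ there is $c>0$ with the following property. For all $L$ and all $f:\Omega^L\to[0,1]$ of mean at least $\delta$, we have $\mathbb E\prod_{p=1}^b f(z^p)\ge c$ when $(z^1,\dots,z^b)$ is drawn from $\nu^L$.*

We write $\mathrm{Inf}^{\le d}_i$ for the usual degree-$d$ influence on a product space. It is convex in the function. For a function with values in $[0,1]$, each such influence is at most $1$ and their sum is at most $d$.

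**Theorem 7.3 ([Mos10]).** *Let $\nu$ be a distribution on a finite product $\Omega_1\times\dots\times\Omega_m$, whose support is connected under changes of a single coordinate. For every $\delta'>0$ there are $\gamma,\tau>0$ and $d$ with the following property, for all $L$. If functions $G_j:\Omega_j^L\to[0,1]$ have mean at least $\delta'$ and all their degree-$d$ influences are below $\tau$, then $\mathbb E_{\nu^L}\prod_jG_j\ge\gamma$.*

*Proof of Theorem 1.2.* Let $Q$, $\pi$ and $B=B_1\cup\dots\cup B_m$ be as in Section 3, now with $m\ge2$. Fix a small $\delta>0$ such that $1/\delta$ is an integer.

**The test distribution.** Define $\nu$ on $\{0,1\}^B$ as follows. With probability $1-\delta$, take a uniformly random string with exactly one zero. Otherwise, take a uniformly random string other than the all-ones string.

All bits have the same marginal $\nu_0$, and $\nu_0(0)\le1/r+\delta$. Any two bits agree with some probability $\theta<1$. The support is connected under single-bit changes. Since $m\ge2$, the marginal on each $\Omega_j=\{0,1\}^{B_j}$ has full support, so Theorem 7.2 applies to it.

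Let $c$ be the smallest of the resulting $m$ constants. Take $\gamma,\tau,d$ from Theorem 7.3 for $\delta'=c\delta/2$. Choose $\zeta\le\delta$ such that

$$\zeta<\frac{\delta\tau^2}{8md}\qquad\text{and}\qquad r^2\theta^{1/\zeta}<\frac\gamma2 .$$

Take a game from Theorem 7.1. Replace each vertex of $X$ by $\lceil 2m^2/\gamma\rceil$ copies, which preserves both cases. Now, among $m$ independent random edges at any $u\in U$, an endpoint in $X$ repeats with probability at most $\gamma/2$.

**Reduction.** Let $D$ be a common denominator of the probabilities $\nu_0^L(z)$, and let $M=D/\delta$. For each $x\in X$, create a plus clique. It consists of an anchor $a_x$ of weight $M$ and nodes $(x,z)$, $z\in\{0,1\}^L$, of weight $D\nu_0^L(z)$. Add dummy nodes as in Section 3. All other pairs are minus. After Lemma 2.3, the cliques have size at most the constant $s=M+D$.

A *test* at $u\in U$ picks independent random edges $ux_1,\dots,ux_m$, with permutations $\psi_1,\dots,\psi_m$. It also draws strings $(z^p)_{p\in B}$ from $\nu^L$. It assigns the node $(x_j,z^p\circ\psi_j)$ to each position $p\in B_j$, where $(z\circ\psi)_\ell=z_{\psi(\ell)}$.

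Call an outcome *proper* if the $x_j$ are distinct and the $r$ nodes are distinct. For each proper outcome of positive probability, add the $Q$-constraint on these nodes and the dummies.

**Completeness.** Let $\lambda$ and $X'$ be as in the first case of Theorem 7.1. For $x\in X'$, cluster $a_x$ with all nodes $(x,z)$ that have $z_{\lambda(x)}=1$. Make all other nodes singletons.

The pattern of each constraint refines $\pi$, and one of its $r$ nodes is a singleton. This is clear if some $x_j\notin X'$. Otherwise it holds because $z^p_{\lambda(u)}=0$ for some $p$. By (1), the clustering is valid. Its cost is at most

$$|X|\big(MD(1/r+\delta+\zeta)+D^2\big)\le(1/r+3\delta)\,|X|MD .$$

**Soundness.** In the second case we have $L\ge1/\zeta$, since a random labeling satisfies a $1/L$ fraction of the edges in expectation. So a test is improper with probability at most $\gamma/2+r^2\theta^L<\gamma$.

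Suppose that some valid clustering costs less than $(1-2\delta)|X|MD$. Let $f_x(z)$ indicate whether $(x,z)\sim a_x$. The clique of $x$ pays at least $MD(1-\mathbb Ef_x)$. Hence at least a $\delta$ fraction of the vertices $x$ have $\mathbb Ef_x\ge\delta$.

Call $u\in U$ *good* if at least a $\delta/2$ fraction of its edges lead to such vertices. At least a $\delta/2$ fraction of all edges are incident to good vertices.

Define the following functions on $\Omega_j^L$, where the expectation is over a random edge $ux$ at $u$ with permutation $\psi$:

$$g_{x,j}\big((z^p)_{p\in B_j}\big)=\prod_{p\in B_j}f_x(z^p),\qquad G_{u,j}\big((z^p)_{p\in B_j}\big)=\mathbb E\;g_{x,j}\big((z^p\circ\psi)_{p\in B_j}\big).$$

If $u$ is good, Theorem 7.2 gives $\mathbb E\,G_{u,j}\ge c\delta/2$ for every $j$.

Now $\mathbb E\prod_jG_{u,j}$ is the probability that all $r$ nodes of a test at $u$ are clustered with their anchors. By (1), this never happens for a proper outcome, so the probability is less than $\gamma$. By Theorem 7.3, there are $j$ and $i$ with $\mathrm{Inf}^{\le d}_i(G_{u,j})\ge\tau$. Give $u$ the label $i$.

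By convexity, at least a $\tau/2$ fraction of the edges $ux$ have $\mathrm{Inf}^{\le d}_{\psi^{-1}(i)}(g_{x,j})\ge\tau/2$. For each $x$, at most $2md/\tau$ coordinates have degree-$d$ influence at least $\tau/2$ in some $g_{x,j}$. Label $x$ by a random one of them, and label all remaining vertices arbitrarily.

The expected fraction of satisfied edges is at least

$$\frac\delta2\cdot\frac\tau2\cdot\frac{\tau}{2md}>\zeta,$$

which is a contradiction. The gap is therefore at least $(1-2\delta)/(1/r+3\delta)$, and this tends to $r$ as $\delta\to0$. ∎
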